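# A Classification of Black-Box Invariant Inference on Hereditary Classes of Transition Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which transition relations allow an inductive invariant to be found with few queries, given that one of polynomial length exists. Feldman, Immerman, Sagiv and Shoham showed that exponentially many queries are needed in general, in three black-box models that capture ICE learning, IC3/PDR, and interpolation.

We answer the question in all three models for every *hereditary* class of transition relations, that is, every class closed under renaming and deleting states. In each model, the query complexity of finding some invariant is determined up to a polynomial by one parameter of the state graph. For a fixed hereditary class of graphs, the complexity is either polynomial or exponential.

On these classes, one algorithm that uses only PDR's one-step Hoare queries is polynomially optimal among all algorithms that construct invariants from the answers and models of SAT queries. A small diameter does not help such algorithms: they need exponentially many queries even when no execution has two steps.

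Interpolation can be exponentially stronger. We give an algorithm that finds an invariant of any safe system with $n$ variables in $n+1$ rounds, whichever interpolants the solver returns, by unrolling to twice the diameter of the whole state graph. As in the original model, the length of the interpolants is not bounded.

## 1 Introduction

SAT-based verifiers prove safety by searching for an inductive invariant: a set of states that contains the initial states, avoids the bad ones, and is closed under the transition relation $\delta$. Three influential approaches are ICE learning [Garg et al. 2014], IC3/PDR [Bradley 2011; Eén et al. 2011], and interpolation [McMillan 2003].

Feldman et al. [2020] modeled these approaches as algorithms that access $\delta$ only through *inductiveness*, *Hoare*, and *interpolation* queries. They proved that each model needs exponentially many queries even when a short invariant exists. They also gave a class of systems that is easy for Hoare queries and hard for inductiveness queries. Their easy and hard systems have the same invariants, so they concluded that efficiency must come from properties of the transition relation. This paper determines which properties of the state graph have this effect.

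**Hereditary classes.** We consider the properties that do not depend on how states are encoded and that survive the deletion of states. Examples are having at most one successor, transitivity, acyclicity, planarity, bounded execution length, and bounded rank. Deleting states is what an `assume` statement does.

**Results.** We address three questions.

1. On which hereditary classes can each kind of query find an invariant efficiently, when a short invariant exists?
2. PDR never unrolls $\delta$. What does it lose by this?
3. Feldman et al. observe that an interpolant might reveal more than polynomially many Hoare queries do. Can this make inference easier?

Call a sequence of disjoint sets of states *independent* if no transition leads from an earlier set to a later one. The table answers question 1. Up to a polynomial in the parameter, the number of variables, and the length of the promised invariant, the complexity on a hereditary class is the largest value of the parameter on that class.

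| Queries | Parameter |
|---|---|
| Inductiveness (ICE) | size of two independent matchings |
| Hoare (PDR) | number of independent transitions |
| Arbitrary SAT queries | number of independent transitions |
| Interpolation | diameter |

Our contributions are the following.

- We prove this classification (Theorem 4.4) and derive a polynomial versus exponential dichotomy (§8). The lower bounds hold for randomized algorithms with unlimited computational power.
- We show that on hereditary classes, Hoare queries lose at most a polynomial against arbitrary SAT queries when the task is to construct an invariant. When the query complexity is polynomial, our algorithm also runs in expected polynomial time with an NP oracle (§5).
- We show that unrolling does help when the task is only to prove safety. On hereditary classes, queries with $k$ unnegated copies of $\delta$ are governed by the number of independent paths of length $k$. This gives a strict hierarchy in $k$ (Theorem 4.5).
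- We answer question 3 positively, with an interpolation algorithm that needs $n+1$ rounds once it unrolls to twice the diameter (§6).

**Scope.** The invariants we output need not be in CNF. The classification does not cover conditions that depend on the encoding of states. As in Feldman et al. [2020], complexity is not measured against the length of the formula for $\delta$, and interpolants may be exponentially long. We return to short formulas for $\delta$ in §8.

## 2 Overview

### 2.1 Example: A Counter That Takes One Step

A state of the following system consists of a position $i$ and an immutable track number $w$, both exponentially large. The bits $u_w$ and the position $v<\text{top}$ are hidden in $\delta$.

```
init    i = 0
step    assume i ≡ u_w (mod 2) and i ≠ v;   i := i + 1
assert  i ≠ top
```

A step changes the parity of $i$, so no execution has two steps. The short formula $i\le v$ is an inductive invariant.

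Nevertheless, an invariant is hard to find. It must cut every track at a place where that track has no transition. An algorithm must therefore locate $v$ or learn something about nearly every $u_w$, and a counterexample exposes only one position of one track. The source of the difficulty is the large number of transitions that have nothing to do with each other. In §7 we build variants of this example from any graph with many independent transitions.

### 2.2 Generalization by Voting

Independent transitions turn out to be the only obstacle. Give each state a *level*, proportional to the fraction of the unrefuted candidate invariants that exclude it. Initial states are at the bottom and bad states are at the top. The sets of states up to each level serve as frames, as in PDR.

A transition that skips a level refutes a noticeable fraction of the candidates, so this can happen only a limited number of times. Suppose that no transition skips a level and no frame is inductive. Then the counterexamples to every third frame are independent transitions. If the system has few of those, some frame must be inductive.

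### 2.3 Any Interpolant Will Do

On the example, McMillan's algorithm may receive the interpolants $i\le1$, $i\le2$, and so on, and take $v$ iterations. It always uses an interpolant to enlarge a set that it hopes will become inductive.

We maintain two sets $\alpha\subseteq\beta$ such that everything reachable from $\alpha$ lies in $\beta$. If we unroll to the diameter on both sides of an interpolant $\rho$, then the pairs $(\alpha,\rho)$ and $(\rho,\beta)$ both have this property. We keep the pair whose two sets differ on fewer states. An interpolant that barely enlarges $\alpha$ is thus used to shrink $\beta$ a great deal. After at most $n+1$ rounds the two sets coincide, and they are then an inductive invariant.

## 3 Background

### 3.1 Systems and Invariants

A *state* is a valuation of $n$ Boolean variables, which we identify with an integer in $\{0,\dots,2^n-1\}$. We identify formulas with the sets they define. A *transition system* is a triple $(\mathit{Init},\delta,\mathit{Bad})$, where $\delta$ is a set of pairs of states. It is *safe* if no path leads from $\mathit{Init}$ to $\mathit{Bad}$.

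A pair $(x,y)$ *leaves* a set $I$ if $x\in I$ and $y\notin I$. An *invariant* is a set $I$ with $\mathit{Init}\subseteq I\subseteq\neg\mathit{Bad}$ that no transition leaves. The *diameter* of $\delta$ is the largest finite distance between any two states, reachable from $\mathit{Init}$ or not.

A *threshold* is a set $\{x:x\le\theta\}$. It has a CNF with at most $n$ clauses, all of whose literals are negative. For each zero bit $j$ of $\theta$, take the clause consisting of $\neg x_j$ and of $\neg x_i$ for every more significant bit $i$ with $\theta_i=1$.

Throughout, $C$ is a finite class of candidate formulas that includes all thresholds, and $s=\ln|C|$. The main example is the class of CNFs with at most $p(n)\ge n$ clauses, for a polynomial $p$. There $s$ is polynomial in $n$.

### 3.2 Query Models

An algorithm reads $\mathit{Init}$ and $\mathit{Bad}$, and accesses $\delta$ only through queries, whose formulas may have any length. The first three models below are those of Feldman et al. [2020].

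- An **inductiveness query** is a set $\alpha$ with $\mathit{Init}\subseteq\alpha\subseteq\neg\mathit{Bad}$. The oracle returns a transition that leaves $\alpha$, or reports that there is none. The cost is 1.
- A **Hoare query** $\{\alpha\}\delta\{\beta\}$ asks whether every transition from $\alpha$ ends in $\beta$. The cost is 1. If the answer is negative, $2n$ further queries find a counterexample bit by bit.
- An **interpolation query** is a tuple $(\alpha,\beta,k_1,k_2)$. The answer is $\bot$ if an execution of exactly $k_1+k_2$ steps leads from $\alpha$ to $\neg\beta$. Otherwise it is some $\rho$ with $\delta^{k_1}(\alpha)\subseteq\rho$ and $\delta^{k_2}(\rho)\subseteq\beta$. The cost is $\max(1,k_1+k_2)$.
- A **SAT query with $k\ge1$ copies** asks whether a formula
$$\Phi\big(x_1,y_1,\dots,x_k,y_k,\ \delta(x_1,y_1),\dots,\delta(x_k,y_k)\big)$$
is satisfiable. If so, the oracle returns a *witness*, namely the $2k$ states. The cost is $k$. The query is *positive* if $\Phi$ is monotone in its last $k$ arguments.

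Hoare queries, bounded model checking, and $k$-induction are all positive SAT queries. When several answers are valid, an algorithm must work for every choice the oracle makes.

## 4 Hereditary Classes and Their Classification

**Definition 4.1 (Hereditary class).** To *delete* a set of states from $\delta$ is to remove all transitions that start or end in it. A set $\mathcal G$ of transition relations over $n$ variables is *hereditary* if it is closed under deleting states and under permuting the set of states.

**Definition 4.2 (Inference and verification).** A *promised instance* is a system with $\delta\in\mathcal G$ that has an invariant in $C$.

- An *inference algorithm* outputs an invariant of each promised instance with probability at least $2/3$. The output need not belong to $C$.
- A *verifier* accepts each promised instance with probability at least $2/3$. It accepts each unsafe system, in $\mathcal G$ or not, with probability at most $1/3$.

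The *complexity* of either is the worst-case total cost of its queries on promised instances.

Verification is the promise problem of Feldman et al. [2020, §4], with soundness required of all systems. An inference algorithm becomes a verifier by checking its output with one more query.

**Definition 4.3 (Parameters).** Sets of states $S_1,\dots,S_h$ are *independent* in $\delta$ if they are pairwise disjoint and no transition leads from $S_i$ to $S_j$ with $i<j$. Transitions in the other direction are allowed. We apply the term to paths and matchings through their sets of states.

- A *matching* is a set of transitions whose endpoints are all distinct. Let $m(\delta)$ be the largest $m$ for which there are two independent matchings of $m$ transitions each.
- A *$k$-path* is a path of $k\ge1$ transitions through $k+1$ distinct states. Let $h_k(\delta)$ be the largest number of independent $k$-paths.
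- A path $x_0,\dots,x_d$ of distinct states is *induced* if $(x_i,x_j)\notin\delta$ whenever $j>i+1$. Let $d(\delta)$ be the largest length of an induced path.

We write $m,h_k,d$ for the maxima over $\mathcal G$, replacing 0 by 1.

Shortest paths are induced, and an induced path becomes a shortest path when all other states are deleted. So on a hereditary class, $d$ is also the largest diameter.

**Theorem 4.4 (Inference).** *For every hereditary class $\mathcal G$, the complexity of inference satisfies the following bounds.*

| Queries | Lower bound | Upper bound |
|---|---|---|
| Inductiveness | $\Omega(m^{1/2})$ | $O(m^3s)$ |
| Hoare | $\Omega(h_1^{1/2})$ | $O(h_1(h_1+n)s)$ |
| SAT | $\Omega(h_1^{1/3})$ | $O(h_1s)$ |
| Interpolation | $\Omega(d)$ | $O(d^3n)$ |

**Theorem 4.5 (Verification).** *Let $\mathcal G$ be hereditary. With inductiveness, Hoare, or interpolation queries, verification obeys the bounds of Theorem 4.4. With positive SAT queries of at most $k$ copies, the number of queries needed is between $\Omega((h_k/k^3)^{1/2})$ and $O(kh_ks)$. With arbitrary SAT queries, the complexity is between $\Omega(d^{1/2})$ and $O(d^2)$.*

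All constants are absolute, and each lower bound is asserted once the expression inside $\Omega$ exceeds an absolute constant. The upper bounds, proved in §5 and §6, are deterministic. They need only a bound on the parameter of the given system and make no use of heredity. The lower bounds are proved in §7.

## 5 Upper Bounds by Voting

### 5.1 Polls and Frames

The voting algorithms maintain a set $V$ of candidates, initially $\{c\in C:\mathit{Init}\subseteq c\subseteq\neg\mathit{Bad}\}$. They give up if $V$ becomes empty. Let $r(x)$ be the fraction of the members of $V$ that exclude the state $x$.

Fix an integer $T\ge1$. A *poll* of $V$ is a function $\ell$ from states to *levels* $\{0,\dots,T\}$ such that
$$\ell=0\text{ on }\mathit{Init},\qquad \ell=T\text{ on }\mathit{Bad},\qquad |\ell(x)-Tr(x)|\le 3/4\text{ for all }x .$$
Rounding $Tr$ to the nearest integer gives a poll. Its *frames* are the sets $F_j=\{x:\ell(x)\le j\}$ for $0\le j<T$. Each frame contains $\mathit{Init}$ and avoids $\mathit{Bad}$. A *jump* is a transition $(x,y)$ with $\ell(y)\ge\ell(x)+2$.

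**Lemma 5.1.** *A jump leaves at least a $1/(2T)$ fraction of the members of $V$. A transition that leaves $F_j$ and is not a jump goes from level $j$ to level $j+1$.*

*Proof.* The fraction of $V$ that contains $x$ and excludes $y$ is at least $r(y)-r(x)\ge(2-3/2)/T$. The second claim is immediate. ∎

Each algorithm below works in rounds, with a new poll in every round. On a promised instance, every round but the last removes at least a $1/(2T)$ fraction of $V$ and removes no invariant. There are therefore at most $2Ts+1$ rounds.

### 5.2 Hoare Queries

```
Algorithm 1   Vote(Init, Bad, [δ], h)
  T ← 3h + 1
  while V is not empty:
      take a poll of V, with frames F_0, ..., F_{T−1}
      if some {F_j} δ {F_{j+1}}, j ≤ T−2, has a counterexample (x,y):
          remove from V every candidate that (x,y) leaves
      else:
          return an inductive frame among F_0, F_3, ..., F_{3h}
          (give up if there is none)
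```

**Theorem 5.2.** *If $h_1(\delta)\le h$, $h\ge1$, and the system has an invariant in $C$, then Algorithm 1 returns an invariant. It uses $O(h(h+n)s)$ Hoare queries, or $O(hs)$ SAT queries with one copy.*

*Proof.* The counterexamples to the triples are exactly the jumps. By Lemma 5.1, within $2Ts+1$ rounds the algorithm reaches a poll without jumps.

Suppose that none of $F_0,F_3,\dots,F_{3h}$ is then inductive. For each $b=0,\dots,h$, Lemma 5.1 gives a transition $e_b$ from level $3b$ to level $3b+1$. For $b<b'$, a transition from an endpoint of $e_b$ to an endpoint of $e_{b'}$ would be a jump. So $e_0,\dots,e_h$ are independent, contradicting $h_1(\delta)\le h$.

A round takes $O(T+n)$ Hoare queries. Alternatively, one SAT query finds a jump if there is one. ∎

For example, suppose $\delta$ is a union of $h$ relations of the form $\alpha(x)\wedge\beta(x')$. Each of these contains at most one member of an independent sequence of transitions, so $h_1(\delta)\le h$. Also, $h_1(\delta)$ is at most the rank of the adjacency matrix of $\delta$ over any field, because independent transitions give a triangular submatrix with unit diagonal.

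### 5.3 Inductiveness Queries

An inductiveness oracle can hide the jumps by always returning other counterexamples. The next algorithm uses those counterexamples to deduce that a useful transition exists.

**Theorem 5.3.** *If $m(\delta)\le m$, $m\ge1$, and the system has an invariant in $C$, then $O(m^3s)$ inductiveness queries suffice to find an invariant.*

*Proof.* Let $q=m+1$ and $T=16q^2$. In each round, query the $q$ *low* frames $F_0,F_2,\dots,F_{2q-2}$ and the $q$ *high* frames $F_{T-2q+1},\dots,F_{T-3},F_{T-1}$. If one is inductive, return it. If one of the counterexamples is a jump, remove the candidates it leaves.

Otherwise, by Lemma 5.1, the counterexamples form a low matching and a high matching. These are disjoint and have $q$ transitions each. Since $q>m(\delta)$, they are not independent, so $\delta$ has a transition from a low endpoint to a high endpoint. Hence no invariant contains all the low endpoints and excludes all the high ones. Remove the candidates that do so.

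Each low endpoint has $r<2q/T$, and each high endpoint has $r>1-2q/T$. By a union bound over the $4q$ endpoints, the fraction removed is at least $1-8q^2/T=1/2$. There are at most $2Ts+1$ rounds, of $2q$ queries each. ∎

### 5.4 Verification with Unrolling

**Theorem 5.4.** *For $h,k\ge1$, there is an algorithm that makes $O(khs)$ positive queries with at most $k$ copies, accepts no unsafe system, and accepts every system with $h_k(\delta)\le h$ that has an invariant in $C$.*

*Proof.* Let $T=(k+2)h+k$, and remove candidates until the poll has no jumps. For $b=0,\dots,h$, let *band* $b$ consist of the states with levels from $(k+2)b$ to $(k+2)b+k$. Ask of each band whether it contains a $k$-path, and accept if some band does not.

Consider a band with levels $a,\dots,a+k$, and suppose there is a simple path from $\mathit{Init}$ to $\mathit{Bad}$. Let $y$ be its first state of level at least $a+k$, and let $x$ be its last state before $y$ of level at most $a$. As there are no jumps, $\ell(x)=a$ and $\ell(y)=a+k$. The segment from $x$ to $y$ stays in the band and has at least $k$ transitions. So in an unsafe system every band contains a $k$-path.

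A transition from a band to a later band would be a jump. So if all $h+1$ bands contain $k$-paths, these are independent, and $h_k(\delta)>h$. ∎

With arbitrary SAT queries, two queries of total cost $O(d^2)$ suffice for verification. The first checks that there is no induced path of length $d+1$. The second checks that no path of length at most $d$ leads from $\mathit{Init}$ to $\mathit{Bad}$.

### 5.5 Running Time

We use the theorem of Bellare, Goldreich and Petrank [2000]: with an NP oracle, a uniformly random witness of an NP relation can be drawn in expected polynomial time, whenever a witness exists.

**Theorem 5.5.** *Suppose the candidates are formulas of length polynomial in $n$, encoded by the bit strings of some polynomial length and decodable in polynomial time. On promised instances, the algorithms of Theorems 5.2–5.4 can be implemented in expected time polynomial in $n$, $T$, $|\mathit{Init}|$ and $|\mathit{Bad}|$, with an NP oracle that is not given $\delta$. They remain sound on every system.*

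*Proof.* Start with the set $V$ of all encodings, and represent $V$ by the list of removals made so far. Each removal mentions polynomially many explicit states, so membership in $V$ is decidable in polynomial time.

In each round, draw $O(T^2n)$ independent members of $V$, and let $\hat r(x)$ be the fraction of them that exclude $x$. Call the sample *accurate* if $|\hat r(x)-r(x)|\le1/(8T)$ for all $x$. By Hoeffding's inequality and a union bound over the states, this has probability at least $3/4$. Let $\ell$ be $T\hat r$ rounded to the nearest integer. Each frame counts how many sampled formulas hold, so it has a formula of polynomial length.

Use the NP oracle to look for an initial state with $\ell>0$ or a bad state with $\ell<T$. If there is one, remove the candidates that misclassify it and end the round. For an accurate sample, this removes at least a $3/(8T)$ fraction of $V$. If there is none, run the round as before. For an accurate sample, $\ell$ is then a poll.

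Accuracy was used only to bound the fraction removed. It plays no part in soundness or in showing that invariants stay in $V$. The expected number of rounds is thus $O(T\log|V_0|)$, where $V_0$ is the set of all encodings. ∎

## 6 The Power of Interpolation Queries

**Theorem 6.1.** *Let a safe system over $n$ variables have diameter at most $D\ge1$. For every interpolation oracle, Algorithm 2 returns an invariant within $n+1$ rounds. Each round makes $(D+1)^2$ queries with $k_1,k_2\le D$.*

No short invariant needs to exist.

```
Algorithm 2   Bisect(Init, Bad, [δ], D)
  α ← Init;  β ← ¬Bad
  while β \ α is not empty:
      for 0 ≤ i, j ≤ D:  ρ_ij ← answer to the query (α, β, i, j)
      (give up if some answer is ⊥)
      ρ ← OR over i of (AND over j of ρ_ij)
      if |ρ \ α| ≤ |β \ ρ| then β ← ρ else α ← ρ
  return α
```

*Proof.* Write $\alpha\sqsubset\beta$ if every state reachable from $\alpha$, in zero or more steps, lies in $\beta$. This holds initially because the system is safe. While it holds, no query returns $\bot$.

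A state reachable from $\alpha$ is reachable in exactly $i$ steps for some $i\le D$. It then lies in $\rho_{ij}$ for all $j$, and so in $\rho$. Thus $\alpha\sqsubset\rho$.

Now let $y$ be reachable from some $x\in\rho$. Then $y$ is reachable from $x$ in exactly $j$ steps for some $j\le D$. For some $i$ we have $x\in\rho_{ij}$, so $y\in\beta$. Thus $\rho\sqsubset\beta$.

Either assignment therefore preserves $\mathit{Init}\subseteq\alpha\sqsubset\beta\subseteq\neg\mathit{Bad}$. The sets $\rho\setminus\alpha$ and $\beta\setminus\rho$ partition $\beta\setminus\alpha$, and the algorithm keeps the smaller one. After at most $n+1$ rounds $\alpha=\beta$, and $\alpha\sqsubset\alpha$ says that $\alpha$ is inductive. ∎

**Remark 6.2.** If every state has a self-loop, the single query with $i=j=D$ suffices in each round. Exact counting can also be avoided. Draw a uniform state from $\beta\setminus\alpha$ and discard the part that contains it. If the parts have sizes $a$ and $b$, the expected size of the remaining one is $2ab/(a+b)\le(a+b)/2$. The expected number of rounds is then at most $n+2$.

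## 7 Information Lower Bounds

We build the hard systems from a relation $G\in\mathcal G$ that attains the relevant parameter. Let $\iota$ be an injective map from some of the states to states. The *copy of $G$ along $\iota$* is $\{(x,y):(\iota x,\iota y)\in G\}$, with the states outside the domain of $\iota$ isolated. By heredity, every copy is in $\mathcal G$.

In each construction, states are tuples numbered in lexicographic order, and the first coordinate is a *position* $i$. Thus $i\le\theta$ is a threshold. Unused states are isolated.

Let $t$ be the algorithm's budget. A run that would exceed the budget, or that does not halt, counts as rejecting and as outputting $\mathit{false}$. We bound the probability that two runs differ for each fixed choice of the algorithm's coins, so the bounds also hold for random coins. Write $\mathrm{run}(\delta)$ for the sequence of queries and answers on $\delta$.

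For SAT queries we use the oracle that returns the lexicographically least witness. A run *touches* the states in its witnesses. A run of total cost $t$ touches at most $2t$ states.

**Lemma 7.1.** *Let $\delta'$ be $\delta$ with a set $Z$ of states deleted. If neither $\mathrm{run}(\delta)$ nor $\mathrm{run}(\delta')$ touches $Z$, then the two runs are equal. If all queries are positive, it is enough that $\mathrm{run}(\delta)$ does not touch $Z$.*

*Proof.* A tuple that avoids $Z$ is a witness for both relations or for neither. At a first differing query, the least of the witnesses returned would avoid $Z$. It would then be returned in both runs, a contradiction.

For a positive query, every witness for $\delta'$ is a witness for $\delta$. So an unsatisfiable query stays unsatisfiable, and a least witness that avoids $Z$ stays least. ∎

### 7.1 Inference with Arbitrary SAT Queries

**Theorem 7.2.** *On a hereditary class, inference with SAT queries has complexity $\Omega(h_1^{1/3})$.*

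*Proof.* Let $P_0,\dots,P_{h_1-1}$ be independent transitions of $G$, and let $L=\lfloor h_1^{1/3}\rfloor\ge2$. Take a *cell* $(i,w)$ of $L$ states for each position $0\le i\le L$ and each *track* $0\le w<L$. This uses $(L+1)L^2\le2h_1\le2^n$ states. Let $\mathit{Init}$ be $i=0$ and let $\mathit{Bad}$ be $i=L$.

Independently in each cell, choose a uniform ordered pair of distinct states $\mathrm{in}_{i,w},\mathrm{out}_{i,w}$. For $i<L$, *piece* $(i,w)$ is the pair $(\mathrm{out}_{i,w},\mathrm{in}_{i+1,w})$. Let $\delta$ be the copy of $G$ along the map that sends piece $(i,w)$ to $P_{iL+w}$. Every piece is a transition of $\delta$.

Choose $v,w\in\{0,\dots,L-1\}$ uniformly and independently. Obtain $\delta_v$ from $\delta$ by deleting the states of the pieces $(v,\cdot)$. Obtain $\delta^-$ from $\delta$ by deleting the states of the pieces $(\cdot,w)$.

The pieces before $v$ lie inside $i\le v$, and those after $v$ lie outside it. By independence, $i\le v$ is an invariant of $\delta_v$. So $\delta_v$ gives a promised instance.

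The run on $\delta$ touches a piece $(v,\cdot)$ with probability at most $2t/L$. Now condition on $v$ and on all choices other than $\mathrm{out}_{v,\cdot}$ and $\mathrm{in}_{v+1,\cdot}$. This determines $\delta_v$, and any fixed state lies in a piece $(v,\cdot)$ with probability at most $1/(L-1)\le2/L$. By Lemma 7.1,
$$\Pr[\mathrm{run}(\delta_v)\ne\mathrm{run}(\delta)]\le 6t/L .$$

Likewise, the run on $\delta$ touches track $w$ with probability at most $2t/L$. The relation $\delta^-$ does not depend on the choices made on track $w$, and any fixed state is chosen there with probability at most $2/L$. So
$$\Pr[\mathrm{run}(\delta^-)\ne\mathrm{run}(\delta)]\le 6t/L .$$

Condition on $w$ and on the choices on the other tracks. This fixes the output $H$ on $\delta^-$. Suppose $\mathit{Init}\subseteq H\subseteq\neg\mathit{Bad}$, since otherwise $H$ is not an invariant. Condition also on the *unordered* pairs chosen on track $w$. Let $j$ be the first position whose pair is not contained in $H$, so that $1\le j\le L$.

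Then $\mathrm{out}_{j-1,w}\in H$, and $\mathrm{in}_{j,w}\notin H$ with probability at least $1/2$. In that case piece $(j-1,w)$ leaves $H$, and it belongs to $\delta_v$ unless $v=j-1$. So $H$ is an invariant of $\delta_v$ with probability at most $1/2+1/L$.

The output on $\delta_v$ equals $H$ except with probability $12t/L$. Hence $2/3\le1/2+(12t+1)/L$, and $t=\Omega(L)$. ∎

### 7.2 Verification with Positive Queries

**Theorem 7.3.** *On a hereditary class, a verifier that uses positive queries with at most $k$ copies makes $\Omega((h_k/k^3)^{1/2})$ queries. In particular, verification and inference need $\Omega(h_1^{1/2})$ Hoare queries.*

**The construction.** Let $P_0,\dots,P_{h_k-1}$ be independent $k$-paths of $G$. Put
$$K=k+1,\qquad L=\big\lfloor\tfrac12\sqrt{h_k/k}\big\rfloor\ge1,\qquad W=kL .$$
The states are the pairs $(i,w)$ with position $0\le i<K(L+2)$ and track $0\le w<W$. They fit, because $W(L+2)\le3kL^2\le h_k$ and $Kh_k\le2^n$. Let $\mathit{Init}$ be $i=k$ and let $\mathit{Bad}$ be $i=KL+k$.

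Give each track an *offset* $u_w\in\{0,\dots,k\}$. For $0\le b\le L$, *piece* $(b,w)$ consists of the $K$ consecutive states of track $w$ that start at position $Kb+u_w$. Let $\delta_u$ be the copy of $G$ along the map that sends piece $(b,w)$, in order, onto $P_{bW+w}$.

For $0\le v<L$, obtain $\delta_{u,v}$ by deleting the pieces $(v,\cdot)$. The pieces with $b<v$ lie inside $i\le Kv+k$, and those with $b>v$ lie outside it. By independence, this threshold is an invariant of $\delta_{u,v}$. So $\delta_{u,v}$ gives a promised instance.

Finally, let
$$E_w=\{((i,w),(i+1,w)):k\le i<KL+k\}.$$
This is a path from $\mathit{Init}$ to $\mathit{Bad}$, and all its states lie in pieces. Its step from $i$ to $i+1$ lies within a single piece unless $u_w\equiv i+1\pmod K$. Hence:

$(*)$ Each pair in $E_w$ belongs to $\delta_u$ for all but at most one of the $k+1$ values of $u_w$.

*Proof of Theorem 7.3.* Let the verifier make at most $t$ queries, so that it touches at most $2kt$ states. Choose $u,v,w$ uniformly and independently. Let $\delta^-$ be $\delta_u$ with track $w$ deleted, and let $\delta^+=\delta^-\cup E_w$. Neither relation depends on $u_w$, and $\delta^+$ is unsafe. By Lemma 7.1,
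$$\Pr[\mathrm{run}(\delta_{u,v})\ne\mathrm{run}(\delta_u)]\le 2kt/L,\tag{1}$$
$$\Pr[\mathrm{run}(\delta^-)\ne\mathrm{run}(\delta_u)]\le 2kt/W.\tag{2}$$

Fix $w$ and the offsets of the other tracks. We claim that if $\mathrm{run}(\delta_u)=\mathrm{run}(\delta^-)$ for all $K$ values of $u_w$, then $\mathrm{run}(\delta^+)=\mathrm{run}(\delta^-)$.

Suppose not, and take the first query on which the last two runs differ. Since $\delta^-\subseteq\delta^+$, the answer for $\delta^+$ is a witness $z$, and the answer for $\delta^-$ is either "unsatisfiable" or a later witness. The witness $z$ uses at most $k$ pairs of $E_w$. By $(*)$, some value of $u_w$ puts all of them in $\delta_u$.

For that value, $z$ is a witness for $\delta_u$, because the query is positive and $\delta^-\subseteq\delta_u$. So the answer for $\delta_u$ is $z$ or an earlier witness. This differs from the answer for $\delta^-$, a contradiction.

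The claim and (2) give
$$\Pr[\mathrm{run}(\delta^+)\ne\mathrm{run}(\delta^-)]\le K\cdot 2kt/W.\tag{3}$$
The acceptance probabilities on $\delta_{u,v}$ and $\delta^+$ differ by at least $1/3$. Adding (1)–(3),
$$\frac13\le\frac{2kt}{L}+\frac{2(k+2)t}{L}\le\frac{8kt}{L}.$$
So $t\ge L/(24k)$. ∎

The proof used completeness only on the systems $\delta_{u,v}$. We rely on this next.

### 7.3 Inductiveness Queries

The following argument adapts the observation of Feldman et al. [2020, §7.2] that an inductiveness oracle can conceal added transitions.

**Theorem 7.4.** *On a hereditary class, verification and inference need $\Omega(m^{1/2})$ inductiveness queries.*

*Proof.* Let $M_1,M_2$ be independent matchings of size $m$ in $G$. Apply the construction of §7.2, with $k=1$, to a relation that consists of $m$ disjoint transitions and nothing else. The transitions of the resulting $\delta_{u,v}$ are exactly its remaining pieces.

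Let $\hat\delta_{u,v}$ be the copy of $G$ along a map that sends the pieces with $b<v$ to distinct transitions of $M_1$, and those with $b>v$ to distinct transitions of $M_2$. Then $\hat\delta_{u,v}$ belongs to $\mathcal G$, contains $\delta_{u,v}$, and has the same threshold invariant.

Let $A$ be a verifier that makes at most $t$ inductiveness queries. Let $A'$ simulate $A$, answering each query with the least counterexample. It accepts as soon as a queried set is inductive, and otherwise answers as $A$ does. So $A'$ makes at most $t$ positive queries with one copy. On an unsafe system no queried set is inductive, so $A'$ accepts with probability at most $1/3$.

Now run $A$ on $\hat\delta_{u,v}$, with an oracle that returns the least counterexample in $\delta_{u,v}$ whenever there is one. This run agrees with the run of $A'$ on $\delta_{u,v}$ until a queried set is inductive for $\delta_{u,v}$, at which point $A'$ accepts. Hence $A'$ accepts $\delta_{u,v}$ with probability at least $2/3$. The proof of Theorem 7.3 gives $t=\Omega(m^{1/2})$. ∎

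### 7.4 Long Induced Paths

**Theorem 7.5.** *On a hereditary class, verification and inference have complexity $\Omega(d)$ with interpolation queries. Verification has complexity $\Omega(d^{1/2})$ with arbitrary SAT queries.*

*Proof.* Let $x_0,\dots,x_d$ be an induced path of $G$.

*Interpolation.* Let $\delta$ be the copy of $G$ along $i\mapsto x_i$, with $\mathit{Init}=\{0\}$ and $\mathit{Bad}=\{d\}$. This system is unsafe. For $0<v<d$, let $\delta_v$ be $\delta$ with state $v$ deleted. Since the path is induced, $i\le v$ is an invariant of $\delta_v$.

Fix an oracle for $\delta$. Its interpolants are valid for $\delta_v\subseteq\delta$, so the oracle for $\delta_v$ may return the same ones. For each answer $\bot$ in the run on $\delta$, fix an execution that justifies it. These executions contain at most $2t$ states in total. Unless $v$ is one of them, the runs on $\delta$ and $\delta_v$ are equal. For uniform $v$ this gives $1/3\le2t/(d-1)$.

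*SAT queries.* Let $L=\lfloor\sqrt d\rfloor$, and take the states $(i,a)$ with $0\le i,a<L$. Let $\mathit{Init}$ be $i=0$ and let $\mathit{Bad}$ be $i=L-1$. Choose $a_0,\dots,a_{L-1}$ uniformly and independently, and let $\delta$ be the copy of $G$ along $(i,a_i)\mapsto x_i$. This system is unsafe.

Choose $v\in\{1,\dots,L-2\}$ uniformly, and obtain $\delta_v$ by deleting $z=(v,a_v)$. Again $i\le v$ is an invariant. The run on $\delta$ touches $z$ with probability at most $2t/(L-2)$. The relation $\delta_v$ does not depend on $a_v$, so its run touches $z$ with probability at most $2t/L$. By Lemma 7.1, $1/3\le4t/(L-2)$. ∎

This completes the proofs of Theorems 4.4 and 4.5.

## 8 Dichotomies and Separations

In this section, $C$ is the class of CNFs with at most $p(n)\ge n$ clauses, for a polynomial $p$.

**Corollary 8.1 (Dichotomy).** *Let $\mathcal H$ be a class of finite directed graphs closed under isomorphism and induced subgraphs. Let $\mathcal G_n$ consist of the relations obtained by placing a member of $\mathcal H$ on distinct states over $n$ variables. For each problem and model in Theorems 4.4 and 4.5, with $k$ fixed, the complexity on $\mathcal G_n$ is polynomial in $n$ if the corresponding parameter is bounded on $\mathcal H$. Otherwise it is $2^{\Omega(n)}$.*

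*Proof.* The class $\mathcal G_n$ is hereditary, and isolated states do not affect the parameters. If a parameter of a graph is at least $q$, it is also at least $q$ on some induced subgraph with $O(q)$ vertices. So an unbounded parameter is $\Omega(2^n)$ on $\mathcal G_n$. ∎

**Corollary 8.2 (Optimality of Hoare queries).** *Suppose that inference on a sequence of hereditary classes has polynomial complexity with arbitrary SAT queries and unlimited computation. Then Algorithm 1 solves it in expected polynomial time, using Hoare queries and an NP oracle.*

*Proof.* By Theorem 7.2, $h_1$ is polynomial. Apply Theorem 5.5. ∎

***Separations.*** Evaluating the parameters on four classes separates the models exponentially.

1. *Maximal relations $\varphi\to\varphi'$, with any states deleted.* Here $m=2^{n-2}$, by taking one matching inside $\varphi$ and one outside. Also $h_1\le2$, since the middle one of three independent transitions would have to lie both outside and inside $\varphi$. This gives a gap between inductiveness and Hoare queries, of the kind found by Feldman et al. [2020].
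2. *Matchings.* Here $h_1=2^{n-1}$ and $d=1$. Inference has complexity $\Omega(2^{n/3})$ with arbitrary SAT queries and $O(n)$ with interpolation queries. The lower bound passes to every class that contains the matchings, including the deterministic, acyclic, planar, and bounded-diameter relations.
3. *Disjoint unions of paths with at most $k$ transitions.* Here $h_k=\lfloor2^n/(k+1)\rfloor$ and there are no $(k+1)$-paths. For every polynomial $k$, verification with positive queries is polynomial with $k+1$ copies and exponential with $k$ copies.
4. *Disjoint unions of cliques.* Here $d=1$ and $h_k=\lfloor2^n/(k+1)\rfloor$ for all $k$. Interpolation has complexity $O(n)$, while positive queries with any polynomial number of copies cannot even verify safety in subexponentially many queries.

***Short formulas for $\delta$.*** Apply the first part of Theorem 7.5 to the path $0\to1\to\dots\to2^n-1$. The relations in its proof have formulas of length $O(n^2)$, and an interpolation query with $k_1+k_2=1$ answers a Hoare query. So $\Omega(2^n)$ Hoare queries are needed even on systems of polynomial length. Feldman et al. [2020, Appendix B] obtained a bound of this kind only from a conjecture about their own hard class. We do not address that conjecture itself.

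The hard relations of §7.1–7.3 may need long formulas. For invariants in CNF, however, one-step systems remain computationally hard even when a short formula for $\delta$ is given.

**Proposition 8.3.** *For systems given by formulas, in which no execution has two steps, it is $\Sigma_2^P$-hard to distinguish those that have a threshold invariant from those whose CNF invariants all have at least $2^{(n-4)/3}$ clauses.*

*Proof.* Given $\exists y\,\forall x.\,\phi(y,x)$ with $a$ bits in each block, take states $(y,x,u)$, where $y$ has $a+1$ bits and $x,u$ have $a$ bits each. So $n=3a+1$. Let $\mathit{Init}$ be $y=0$, let $\mathit{Bad}$ be $y\ge2^a$, and let
$$\delta=\ (y<2^a)\wedge\neg\phi(y,x)\wedge(y'=y+1)\wedge(u\text{ has even parity})\wedge(u'\text{ has odd parity}).$$
No two transitions are consecutive. If $\phi(v,x)$ holds for all $x$, then $y\le v$ is an invariant.

Suppose there is no such $v$, and let $I$ be a CNF invariant with fewer than $2^{a-1}$ clauses. We show by induction on $y\le2^a$ that $I$ contains every $(y,x,u)$ with $u$ of odd parity. This is clear for $y=0$.

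For the step, choose $x$ with $\neg\phi(y,x)$. A CNF that accepts exactly the strings of odd parity needs $2^{a-1}$ clauses, so $I$ also contains some $(y,x,u)$ with $u$ of even parity. The successors of that state are all the required states at $y+1$. At $y=2^a$ we find a bad state in $I$, a contradiction. ∎

## 9 Related Work

***Black-box invariant inference.*** The three original query models, their exponential lower bounds, and the gap between inductiveness and Hoare queries are due to Feldman et al. [2020]. Their hard systems have exponential diameter. Later polynomial bounds assume a *fence condition*, which ties the Hamming boundary of an invariant to reachability. These cover monotone and almost-monotone invariants [Feldman et al. 2021], and invariants that are short in both CNF and DNF [Feldman and Shoham 2022]. Feldman et al. [2022] bound the number of frames of an idealized PDR by syntactic properties of $\delta$. These conditions are sufficient ones and depend on the encoding of states, so they are incomparable with ours. We know of no earlier characterization of the tractable classes of transition relations.

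***Convergence of interpolation.*** McMillan [2003] proves termination once the unrolling reaches the largest finite distance to a bad state; see also the survey by Rümmer [2026]. The number of iterations can still be exponential. This led Feldman et al. [2021] to analyze a particular way of constructing interpolants, from bounded model checking queries [Chockler et al. 2012]. Theorem 6.1 assumes more than McMillan's theorem, namely a bound on all distances. In return it bounds the number of rounds for every choice of interpolants. Vizel et al. [2013] also use interpolants to approximate from both the initial and the bad side. To our knowledge, choosing between the two sides by size is new.

***Completeness of bounded checks.*** Bounds on the diameter and on the length of simple paths are classical completeness criteria [Biere et al. 1999; Sheeran et al. 2000]. The two-query verifier in §5.4 is a routine variant of them. Theorem 5.4 applies the simple-path criterion inside bands that the algorithm learns.

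***Exact learning.*** Voting among the surviving candidates is the idea of the halving algorithm [Angluin 1987; Littlestone 1988]. Implementing it by sampling with an NP oracle is due to Bshouty et al. [1996]. We replace the majority vote with a sequence of level sets, used as frames in the manner of Bradley [2011].

## 10 Conclusion

On hereditary classes, each of the three black-box approaches to invariant inference has a single obstacle. For ICE it is two large independent matchings, for Hoare queries it is many independent transitions, and for interpolation it is a long induced path. Richer SAT queries can prove more systems safe, but they construct invariants at most polynomially faster than Hoare queries.

Two questions remain. One is to find natural conditions under which the interpolants in Algorithm 2 stay short. The other is to classify classes that do depend on the encoding of states. Since even matchings are hard, such dependence is needed in any guarantee for Hoare queries that covers all one-step programs with a given form of invariant, unless that form excludes thresholds.
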